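\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\supp}{\operatorname{supp}}

\title{A sharp criterion for causal invariance with latent variables\\ and a multivariate target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When some parents of a target variable are latent, its structural error can be correlated with every predictor, although the distribution of the error is still stable across environments. We determine when this stability identifies the causal coefficients of a target with $m$ components. For generic environments, the causal coefficient matrix is the unique sparsest matrix with invariant residual moments if and only if the sizes of the parent sets satisfy $m$ explicit inequalities. The criterion needs no instruments, no Gaussianity and no moments of the latent variables, and it does not involve the number of predictors. With $s$ parents per component and $k\ge3$ environments, residual covariances suffice exactly when $(k-1)(m+1)>2s$. Adding third moments, two environments suffice exactly when $(m+1)(m+5)>6s$. We also find the sharp sparsity threshold for confounding of any positive rank. For a single covariance comparison, the inequalities remain necessary and we give a separate sufficient condition.
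\end{abstract}

\section{Introduction}

Invariant causal prediction \citep{peters} searches for the parents of a target $Y$ among the predictors whose relation with $Y$ is stable across environments. Under hidden confounding, the regression of $Y$ on its observed parents need not be stable. What remains is \emph{weak invariance}: the structural coefficients and the distribution of the error do not change. \citet{borriero} establish this property in the mixed graph induced by several configurations of latent parents. Their main result, Theorem 2, concerns a multivariate Gaussian target. It states that a matrix solving two expected score equations is, almost surely, the causal matrix if and only if its residual covariance equals the error covariance $\Sigma$. These score equations contain the errors of the latent variables and their loadings, so they cannot be evaluated from the observed distribution. In their examples, an instrument is supplied for each confounded effect.

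Other methods draw on further structure. Causal Dantzig \citep{dantzig} and its extensions \citep{long} use the invariance of the cross moments between the error and the predictors, as do \citet{zhang}. \citet{wang} identify a scalar target model from equal risks under additive interventions. \citet{pfister} combine sparsity with at least as many instruments as parents. Identification has also been obtained from error covariance restrictions \citep{hausman}, parallel outcomes \citep{zhou}, higher moments \citep{kivva}, heteroscedasticity \citep{zou} and changes in the outcome mechanism \citep{schur}.

The closest result to ours comes from stationary subspace analysis, where one seeks linear combinations with stable moments \citep{kiraly12}. Building on \citet{dm}, \citet[Corollary 2.5]{kl} determine when a generic system of complex forms that vanishes on one subspace vanishes on no other subspace of the same dimension. In our setting this covers an unrestricted $p\times m$ coefficient matrix, and the number of environments required grows linearly with the number $p$ of predictors. Their result does not address parent sets, and the competing solutions it produces are complex.

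In this paper we remove the score equations and characterize what the invariance of the residual moments identifies by itself. Theorem \ref{thm:main} gives a necessary and sufficient condition for every configuration of parent sets, which need not be known. Below the threshold, every competing matrix has strictly more nonzero entries than the causal one. At or above it, a \emph{real} competitor exists in almost every model. The condition shows that analysing the components of $Y$ jointly divides the number of covariance comparisons required by about $(m+1)/2$. Theorem \ref{thm:rank} treats confounding of low rank. The price is that the environments must be generic, so they must alter how the predictors depend on the latent variables. We take the incidence count stratified by rank from \citet{dm} and \citet{kl}. The new steps are a dimension bound for arbitrary zero patterns, its extension to unknown patterns, and the existence of real competitors. All proofs are in the Appendix.

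\section{Preliminaries}

\subsection{Weak invariance with latent parents}

Let $X\in\R^p$ be the predictors, $H\in\R^q$ the latent variables and $Y\in\R^m$ the target. \citet{borriero} start from the equations $Y=\Lambda^TX+\Gamma^TH+\delta_Y$ and $H=\Phi^TX+\delta_H$, on which no environment intervenes. Eliminating $H$ gives
\begin{equation}\label{eq:model}
Y=B_{PA}^TX+\varepsilon,\qquad B_{PA}=\Lambda+\Phi\Gamma,\qquad \varepsilon=\Gamma^T\delta_H+\delta_Y .
\end{equation}
The support $PA_j$ of the $j$th column of $B_{PA}$ is the parent set of $Y_j$ in the induced mixed graph. The score equations of their Theorem 2, for a candidate set $S$, are
\[
\E[(Y-B^TX)X_S^T]=\Gamma^T\E[\delta_HX_S^T],\qquad
\E[(Y-B^TX)\delta_H^T]=\Gamma^T\E[\delta_H\delta_H^T].
\]

We assume only that $B_{PA}$ and the distribution of $\varepsilon$ are the same in the environments $e=1,\dots,k$, and that moments of some order $L\ge2$ are finite. The dependence of $X$ on $\varepsilon$ is unrestricted, so predictors may be confounded with $Y$ or be descendants of $Y$. We allow $u\ge0$ additional observed instruments $Z\in\R^u$, with $\Cov_e(Z,\varepsilon)=0$ for all $e$.

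\begin{definition}\label{def:inv}
A matrix $B\in\R^{p\times m}$ is invariant if the residual $R_B=Y-B^TX$ satisfies: (i) its joint central moments of orders $2,\dots,L$ are the same in all environments; (ii) $\Cov_e(Z,R_B)=0$ for all $e$.
\end{definition}

The matrix $B_{PA}$ is invariant. For $L=2$, condition (i) is the hypothesis $\Sigma_1=\dots=\Sigma_k$ tested by \citet{borriero}. Two variants are treated at the same time. If the central moments of $\varepsilon$ are known, as $\Sigma$ is in their theorem, (i) can be strengthened to equality with these moments. One can also require the mean of $R_B$ to be stable. Accordingly, we set
\[
t=\begin{cases}k-1&\text{for unknown error moments},\\ k&\text{for known error moments},\end{cases}
\qquad
c=\begin{cases}ku&\text{if means are not compared},\\ ku+k-1&\text{if they are},\end{cases}
\]
and we assume $t\ge1$.

\subsection{Moment contrasts between environments}

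For $(x,v)\in\R^p\times\R^m$, let $\mu_{e\ell}(x,v)$ be the $\ell$th central moment of $x^TX+v^T\varepsilon$ in environment $e$. The \emph{contrasts} of degree $\ell\in\{2,\dots,L\}$ are the $t$ polynomials $\mu_{e\ell}-\mu_{1\ell}$, $e\geq2$. For known error moments they are instead $\mu_{e\ell}(x,v)-\mu_{e\ell}(0,v)$, $e\geq1$. The $c$ contrasts of degree one are the entries of $\Cov_e(Z,x^TX)$ and, if means are compared, $\E_e[x^TX]-\E_1[x^TX]$ for $e\ge2$.

We list all contrasts as $\theta=(T_i)_i$. Each $T_i$ is a form, that is, a homogeneous polynomial, of some degree $\ell_i$, and it vanishes at $x=0$. Let $\Theta$ be the real vector space of all lists of forms with these degrees that vanish at $x=0$. With $D=B_{PA}-B$ we have $v^TR_B=(Dv)^TX+v^T\varepsilon$. Hence $B$ is invariant if and only if
\begin{equation}\label{eq:system}
T_i(Dv,v)=0\qquad\text{for all $i$ and all $v\in\R^m$}.
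\end{equation}
For a target with $a$ components, the number of scalar equations in \eqref{eq:system} is
\begin{equation}\label{eq:h}
h(a)=\sum_i\binom{a+\ell_i-1}{\ell_i}=ca+t\left\{\binom{a+L}{L}-a-1\right\}.
\end{equation}
In particular, $h(a)=ca+ta(a+1)/2$ when $L=2$.

\section{Structural causal models with confounding of full rank}\label{sec:full}

\subsection{Generic environments}

Throughout, ``almost every $\theta$'' refers to Lebesgue measure on $\Theta$, with $B_{PA}$ fixed and arbitrary. The next proposition shows that such statements apply to \eqref{eq:model} when interventions change the mechanism that generates the predictors.

\begin{proposition}\label{prop:generic}
Let $\Phi=0$ and let $\Gamma$ have rank $m$. Let $H$, $Z$ and $\delta_Y$ be centred and independent, with $(H,Z)$ nondegenerate Gaussian. Suppose that each environment generates $X$ from $(H,Z)$ and independent noise by an arbitrary mechanism. Then the attainable contrasts contain a nonempty open subset of $\Theta$. If $L=2$ and
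\[
X=a_e+A_eH+\Pi_eZ+\eta_e,\qquad \eta_e\sim N(0,\Psi_e),\quad \Psi_e\succ0,
\]
then any property of almost every $\theta$ holds for almost every $(a_e,A_e,\Pi_e,\Psi_e)_{e\le k}$.
\end{proposition}

Interventions that only rescale the independent errors of the predictors in a linear model, as in the simulations of \citet{borriero}, leave $\Cov(X,\varepsilon)$ unchanged and are not generic. They belong to the setting of causal Dantzig. Here we treat the complementary situation in which this covariance changes too.

\subsection{Multivariate target variable}

Let $S=(S_1,\dots,S_m)$ be a family of candidate parent sets. A matrix $B$ with columns $B_j$ is \emph{supported in $S$} if $\supp B_j\subseteq S_j$ for all $j$.

\begin{definition}
The family $S$ satisfies the counting condition if
\begin{equation}\label{eq:count}
\sum_{j\in J}|S_j|<h(m)-h(m-|J|)\qquad\text{for every nonempty }J\subseteq\{1,\dots,m\}.
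\end{equation}
\end{definition}

The right side is the number of invariance equations that involve at least one component in $J$. After sorting the sets by size, only $m$ inequalities need to be checked.

\begin{theorem}\label{thm:main}
Let $(t,L)\neq(1,2)$. For almost every $\theta$, the following statements hold.
\begin{enumerate}
\item[(i)] If $B\ne B_{PA}$ is invariant and $J$ is the set of columns in which the two matrices differ, then
\[
\sum_{j\in J}|\supp B_j|\ \ge\ h(m)-h(m-|J|).
\]
\item[(ii)] If $S$ satisfies the counting condition, then a matrix $B$ supported in $S$ is invariant if and only if $B=B_{PA}$.
\item[(iii)] If $S_j\supseteq PA_j$ for all $j$ and $S$ violates the counting condition, then some real matrix $B\neq B_{PA}$ supported in $S$ is invariant.
\end{enumerate}
Consequently, $B_{PA}$ is the unique invariant matrix with the fewest nonzero entries if and only if $(PA_1,\dots,PA_m)$ satisfies the counting condition.
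\end{theorem}

Part (ii) is the equivalence of \citet[Theorem 2]{borriero} without the score equations, and part (iii) shows that the condition replacing them cannot be weakened. For Gaussian data, $L=2$ and compared means, the competitor in (iii) has the same residual distribution in all environments. It then satisfies weak invariance exactly.

Taking $S_j=\{1,\dots,p\}$ for all $j$ gives the threshold $mp<h(m)$ of \citet{kl}, now with real competitors. For sparse models, $p$ is replaced by the number of parents.

\begin{corollary}\label{cor:s}
Let $(t,L)\ne(1,2)$ and let every component of $Y$ have exactly $s$ parents. For almost every $\theta$, $B_{PA}$ is the unique sparsest invariant matrix if and only if $s<h(m)/m$. For unknown error moments and $c=0$, this reads
\[
(k-1)(m+1)>2s\quad\text{if }L=2,\ k\ge3,\qquad\qquad (m+1)(m+5)>6s\quad\text{if }L=3,\ k=2.
\]
\end{corollary}

Table \ref{tab} shows the gain from a joint analysis. For example, covariances identify ten parents of a scalar target from twelve environments and no fewer. For a target with ten components, each with ten parents, three environments suffice.

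\begin{table}[t]
\centering
\begin{tabular}{lccccc}
\toprule
 & $m=1$ & $m=2$ & $m=5$ & $m=10$ & $m=20$\\
\midrule
$k=3$, $L=2$ & 1 & 2 & 5 & 10 & 20\\
$k=5$, $L=2$ & 3 & 5 & 11 & 21 & 41\\
$k=2$, $L=3$ & 1 & 3 & 9 & 27 & 87\\
\bottomrule
\end{tabular}
\caption{Largest number of parents per component allowed by Corollary \ref{cor:s}, for unknown error moments and $c=0$. The values do not depend on $p$.}
\label{tab}
\end{table}

The counting condition is also sharp when only the parent sets are of interest.

\begin{proposition}\label{prop:sets}
Let $(t,L)\ne(1,2)$. Fix proper subsets $PA_1,\dots,PA_m$ of $\{1,\dots,p\}$ that violate the counting condition, and let $B_{PA}$ range over the matrices with these supports. For a nonempty open set of pairs $(B_{PA},\theta)$, there is an invariant matrix with different supports and no more nonzero entries than $B_{PA}$.
\end{proposition}

Theorem \ref{thm:main} leads to an inferential procedure. Let $F(B)$ be the vector of coefficients of the polynomials in \eqref{eq:system}. Its entries are observable moment restrictions on $R_B$ and $Z$. Let $\hat F(B)$ be its sample version, based on at least $n$ independent observations per environment. Fix a radius $M>\|B_{PA}\|$ and thresholds $\tau_n\to0$ with $\sqrt n\,\tau_n\to\infty$. Among the matrices with $\|B\|\le M$ and $\|\hat F(B)\|\le\tau_n$, choose one with the fewest nonzero entries, and call its supports $\hat S$. Let $\hat B$ minimize $\|\hat F(B)\|$ over the matrices supported in $\hat S$ with $\|B\|\le M$.

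\begin{proposition}\label{prop:est}
Let $(t,L)\ne(1,2)$, let moments of order $2L$ be finite, and let the parent sets satisfy the counting condition. For almost every $\theta$, we have $\hat S_j=PA_j$ for all $j$ with probability tending to one, and $\hat B-B_{PA}=O_P(n^{-1/2})$.
\end{proposition}

\subsection{A single covariance comparison}

The case $(t,L)=(1,2)$ is a true exception, because overlaps between parent sets then matter. Suppose that $c=0$, $m\geq 2$ and $PA_j=\{1\}$ for all $j$, so that the counting condition holds. The only contrast restricts to $2x_1\gamma^Tv+gx_1^2$ for some $\gamma\in\R^m$ and $g\in\R$, both generically nonzero. The matrix $D$ with first row $-2\gamma^T/g$ and all other rows zero solves \eqref{eq:system}. Bounding the overlap restores identification.

\begin{proposition}\label{prop:two}
Let $(t,L)=(1,2)$. For almost every $\theta$, part (iii) of Theorem \ref{thm:main} holds. Part (ii) holds for every family $S$ such that, for some $d$, each predictor lies in at most $d$ of the sets and
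\[
\sum_{j\in J}(|S_j|+d)<h(m)-h(m-|J|)\qquad\text{for every nonempty }J.
\]
\end{proposition}

For candidate sets of size $s$ that contain the parents, $s+d<c+(m+1)/2$ is therefore sufficient and $s<c+(m+1)/2$ is necessary. The proposition includes one environment with known $\Sigma$ and no instruments. In that case, if $s+d<(m+1)/2$, the equation $\Cov(Y-B^TX)=\Sigma$ alone generically determines $B_{PA}$.

\section{Structural causal models with confounding of low rank}

When few latent variables are shared with the predictors, the contrasts lie in a proper subspace of $\Theta$ and Theorem \ref{thm:main} does not apply directly. We describe this case by
\begin{equation}\label{eq:low}
\varepsilon=K^TU+\xi,\qquad U\in\R^\rho,\qquad \operatorname{rank}K=\rho\ge1 .
\end{equation}
The vectors $U$ and $\xi$ have the same distributions in all environments, and $\xi$ is independent of $(X,Z,U)$. Thus $U$ carries the confounding. When no predictor descends from $Y$, the vector $\xi$ can collect $\delta_Y$ and the errors of latent parents that affect no predictor. The matrix $K$ is fixed and unknown, and zero columns are allowed.

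Let $\theta_U$ be the list of contrasts formed with $U$ in place of $\varepsilon$. Genericity now refers to $\theta_U$, and Proposition \ref{prop:generic} applies to it with $\Gamma=I_\rho$ and $\delta_Y=0$. Invariance is still defined through the observed residual $R_B$.

\begin{theorem}\label{thm:rank}
Assume \eqref{eq:low}, let $(t,L)\ne(1,2)$, and let $|PA_j|\le s\le p$ for all $j$. For almost every $\theta_U$, the following statements hold.
\begin{enumerate}
\item[(i)] If $s<h(\rho)/\rho$, then $B_{PA}$ is the only invariant matrix with at most $s$ nonzero entries per column.
\item[(ii)] If $s\ge h(\rho)/\rho$ and $|\bigcup_jPA_j|\le s$, then there is another real invariant matrix with at most $s$ nonzero entries per column.
\end{enumerate}
\end{theorem}

For residual covariances, $c=0$ and $k\ge3$, the sharp threshold over all models with at most $s$ parents per component is thus $(k-1)(\rho+1)>2s$. The gain from a multivariate target is governed by the rank of the confounding. Each additional confounded direction supplies more covariances that an incorrect matrix must keep stable.

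\section{Illustration on a bivariate Gaussian target}

The following example can be solved exactly. Let $p=m=2$, $k=3$, $L=2$ and $c=0$, and let both predictors be parents of both components. The counting condition holds, since $2<4$ and $4<6$. It fails for each component taken alone, since $h(1)=2$.

Take independent $H,\delta_Y\sim N(0,I_2)$, $\varepsilon=H+\delta_Y$, and $X=A_eH+\eta_e$ with independent noise $\eta_e\sim N(0,G_e-A_eA_e^T)$, where
\[
A_1=I,\quad A_2=2I,\quad A_3=I+C,\quad C=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\quad G_1=G_3=7I,\quad G_2=8I .
\]
The three noise covariances are positive definite. We have $\Cov_e(R_B)=2I+D^TA_e+A_e^TD+D^TG_eD$, so invariance means that
\[
(I+D)^T(I+D)=I,\qquad CD+(CD)^T=0 .
\]
By the first equation, $I+D$ is a rotation or a reflection. For a nontrivial rotation, $\det D>0$ and hence $\det(CD)<0$. For a reflection, $CD$ has rank one. Neither is possible for a real skew-symmetric $2\times2$ matrix, so $D=0$ and $B_{PA}$ is identified.

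If only the variance of each residual is compared, the columns $D_1=(-1,1)^T$ and $D_2=(-1,-1)^T$ give spurious solutions. The means carry no information, and the population causal Dantzig solution from the first two environments is $B_{PA}+I$.

\section{Conclusion}

For generic environments, the invariance of the residual moments identifies a sparse causal coefficient matrix under hidden confounding exactly when the counting condition holds. The condition quantifies how environments, instruments, higher moments and additional target components substitute for each other.

Three questions remain open. For a single covariance comparison, our necessary and sufficient conditions differ by the overlap $d$. For confounding of low rank, we have the sharp uniform threshold but no criterion for each family of parent sets. Finally, our procedure searches over supports and solves nonconvex problems, and we make no claim about efficient computation.

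\appendix
\section*{Appendix}
\section{Proofs of the technical results}

Write $\psi(a)=h(m)-h(m-a)$. By \eqref{eq:h}, $h(0)=0$, $h$ is strictly increasing, and for $a\ge1$
\begin{equation}\label{eq:convex}
h(a+1)-2h(a)+h(a-1)=t\sum_{\ell=2}^L\binom{a+\ell-2}{\ell-2}\ge t(L-1).
\end{equation}
Thus $h$ is convex, and its second differences are at least $2$ unless $(t,L)=(1,2)$.

We use three facts on semialgebraic sets \citep[Sections 2.8 and 9.3]{bcr}. A semialgebraic map does not increase dimension. If all its fibres have dimension at most $f$, the dimension of its domain exceeds that of its image by at most $f$. A semialgebraic subset of $\R^N$ of dimension less than $N$ is null. They yield the following \emph{incidence principle}.

\begin{quote}
Let $V$ be a semialgebraic set. For $D\in V$, let $\Theta_D\subseteq\Theta$ be a linear subspace of codimension greater than $\dim V$, and suppose that $\{(D,\theta):\theta\in\Theta_D\}$ is semialgebraic. Then $\bigcup_{D\in V}\Theta_D$ is null.
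\end{quote}

Indeed, the set of pairs has dimension less than $\dim\Theta$, and so does its projection to $\Theta$.

\subsection*{Auxiliary lemmas}

The derivative of \eqref{eq:system} at $D=0$ gives the linear system
\begin{equation}\label{eq:lin}
\nabla_xT_i(0,v)^TDv=0\qquad\text{for all $i$ and all $v\in\R^m$}.
\end{equation}

\begin{lemma}\label{lem:inc}
Let $V$ be a semialgebraic set of $p\times m$ matrices of rank $r\ge1$, with $\dim V<\psi(r)$. For almost every $\theta$, no $D\in V$ solves \eqref{eq:system} and no $D\in V$ solves \eqref{eq:lin}.
\end{lemma}

\begin{proof}
A form $T$ of degree $\ell$ vanishes at $x=0$ exactly when $T=\sum_ax_aQ_a(x,v)$, for arbitrary forms $Q_a$ of degree $\ell-1$. Then
\[
T(Dv,v)=\sum_a(Dv)_aQ_a(Dv,v),\qquad \nabla_xT(0,v)^TDv=\sum_a(Dv)_aQ_a(0,v).
\]
Both expressions vanish on $\ker D$. The entries of $Dv$ span the linear forms vanishing on $\ker D$. Taking the $Q_a$ free of $x$ therefore gives every form of degree $\ell$ in $v$ that vanishes on $\ker D$. These forms make up a space of dimension $\binom{m+\ell-1}{\ell}-\binom{m-r+\ell-1}{\ell}$. Summing over the contrasts, each system imposes exactly $\psi(r)$ independent linear conditions on $\theta$. The incidence principle completes the proof.
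\end{proof}

The next lemma is the key step. It shows that inequalities on sets of columns control the matrices of every rank, however the candidate sets overlap.

\begin{lemma}\label{lem:dim}
Let $(t,L)\ne(1,2)$ and $b\le m$. Let $\mathcal A_1,\dots,\mathcal A_b$ be affine subspaces of $\R^p$ of dimensions $s_1\ge\dots\ge s_b$, and suppose that
\begin{equation}\label{eq:partial}
s_1+\dots+s_a\le\psi(a),\qquad a=1,\dots,b .
\end{equation}
For $1\le r\le b$, the matrices of rank $r$ whose $j$th column lies in $\mathcal A_j$ for all $j$ form a set of dimension at most $\psi(r)$. The dimension is less than $\psi(r)$ if all the inequalities \eqref{eq:partial} are strict.
\end{lemma}

\begin{proof}
Call a column a pivot if it is not in the span of the columns to its right, and fix the pivot positions $j_1<\dots<j_r$. Every other column is a linear combination of the pivots to its right. The $l$th pivot has $j_l-l$ non-pivot columns to its left. Hence the matrices with these pivots lie in a polynomial image of an affine space of dimension
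\[
\Delta=\sum_{l=1}^r(s_{j_l}+j_l-l).
\]
There are finitely many choices of pivots, so it suffices to bound $\Delta$.

Let $\nu(j)$ be the number of pivots in $\{1,\dots,j\}$, for $j=0,\dots,b$. Let $W$ be the least concave majorant of $\nu$ on $[0,b]$, and put $w_j=W(j)-W(j-1)$. The function $W$ is piecewise linear and agrees with $\nu$ at the ends of each linear piece, which are integers. On each piece its slope is the proportion of pivots. Thus
\[
1\ge w_1\ge\dots\ge w_b\ge0,\qquad \sum_jw_j=r,\qquad w_1>0 .
\]
Since the $s_j$ are nonincreasing, $\nu\le W$ and $\nu(b)=W(b)=r$, summation by parts gives
\begin{equation}\label{eq:a}
\sum_ls_{j_l}=rs_b+\sum_{j<b}\nu(j)(s_j-s_{j+1})\le\sum_jw_js_j .
\end{equation}
Put $g_j=\psi(j)-\psi(j-1)$ and $w_{b+1}=0$. By \eqref{eq:partial},
\begin{equation}\label{eq:b}
\sum_jw_j(g_j-s_j)=\sum_{a=1}^b(w_a-w_{a+1})\{\psi(a)-s_1-\dots-s_a\}\ge0 .
\end{equation}
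This inequality is strict in the strict case, because $w_1>0$. By \eqref{eq:convex}, the sequence $g_j+2j$ is nonincreasing. The weights lie in $[0,1]$ and sum to $r$, so
\begin{equation}\label{eq:c}
\sum_jw_j(g_j+2j)\le\sum_{l=1}^r(g_l+2l)=\psi(r)+2\sum_{l=1}^rl .
\end{equation}

Now consider a linear piece of $W$ that covers the columns $\alpha+1,\dots,\alpha+\beta$ and contains $\kappa$ pivots. Its weights equal $\kappa/\beta$, so it contributes $\kappa(2\alpha+\beta+1)$ to $2\sum_jw_jj$. If its $i$th pivot is $j_l$, then $j_l\le\alpha+\beta-\kappa+i$ and $l\le\alpha+i$. Summing over $i=1,\dots,\kappa$, it contributes at most $\kappa(2\alpha+\beta+1)$ to $\sum_l(j_l+l)$. Therefore
\begin{equation}\label{eq:d}
\sum_l(j_l+l)\le2\sum_jw_jj .
\end{equation}
Combining \eqref{eq:a}--\eqref{eq:d}, we obtain
\[
\sum_ls_{j_l}\le\psi(r)+2\sum_ll-\sum_l(j_l+l)=\psi(r)-\sum_l(j_l-l).
\]
This says that $\Delta\le\psi(r)$, with strict inequality in the strict case.
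\end{proof}

\begin{lemma}\label{lem:jac}
Let $(t,L)\ne(1,2)$ and suppose that $\sum_{j\in J}|S_j|\le\psi(|J|)$ for all $J$. For almost every $\theta$, the only solution of \eqref{eq:lin} supported in $S$ is $D=0$.
\end{lemma}

\begin{proof}
Sort the columns by the sizes $|S_j|$. By Lemma \ref{lem:dim}, the matrices of rank $r\geq1$ supported in $S$ form a cone of dimension at most $\psi(r)$. Its intersection with the unit sphere has dimension less than $\psi(r)$. Since \eqref{eq:lin} is linear in $D$, Lemma \ref{lem:inc} gives the result.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:generic}}

\begin{proof}
In one environment, collect the matrix $\E[XZ^T]$ and the raw moments $\E[X^\alpha\varepsilon^\beta]$, for multi-indices with $\alpha\ne0$ and $|\alpha|+|\beta|\le L$. The attainable vectors form a convex set, because mechanisms can be mixed. We show that this set lies in no hyperplane.

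Suppose that $\sum a_{\alpha\beta}\E[X^\alpha\varepsilon^\beta]+\sum b_{il}\E[X_iZ_l]$ is the same for all mechanisms. Taking $X=0$ shows that it is zero. Taking $X=x\mathbf 1_A(H,Z)$ for all Borel sets $A$ shows that, for every $x\in\R^p$,
\[
\sum a_{\alpha\beta}\,x^\alpha\,\E[\varepsilon^\beta\mid H]+\sum b_{il}\,x_iZ_l=0\qquad\text{almost surely}.
\]
Each $\E[\varepsilon^\beta\mid H]$ is a polynomial in $\Gamma^TH$, equal to $(\Gamma^TH)^\beta$ plus terms of lower degree. The vector $(\Gamma^TH,Z)$ has a density. Hence these polynomials and the $Z_l$ are linearly independent, and all the coefficients vanish. The convex set therefore has nonempty interior.

Passing from raw moments to means and central moments is a triangular polynomial bijection with polynomial inverse. The list $\theta$ is a surjective linear function of the resulting $k$ vectors. Both maps are open, which proves the first claim.

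For the linear mechanisms, the map from $(a_e,A_e,\Pi_e,\Psi_e)$ to
\[
\E_eX=a_e,\quad \Cov_e(X,\varepsilon)=A_e\Cov(H)\Gamma,\quad \Cov_e(X,Z)=\Pi_e\Cov(Z),\quad \Cov_e(X)
\]
has a block triangular derivative with surjective diagonal blocks. So the map to $\theta$ is a submersion, and preimages of null sets are null.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}

\begin{proof}
\emph{Part (i).} There are finitely many choices for $J$ and for the supports of the columns $B_j$, $j\in J$. Fix a choice that violates the stated inequality. We show that, for almost every $\theta$, no invariant matrix corresponds to it.

Put $f=m-|J|$, and let $\sigma_1\le\dots\le\sigma_{|J|}$ be the sizes of the chosen supports. Let $b\geq1$ be the smallest index such that
\[
\sigma_1+\dots+\sigma_b<h(f+b)-h(f).
\]
It exists because this inequality holds for $b=|J|$. The reverse inequality holds for each index $b-a$ with $1\le a\le b$, trivially so when $a=b$. Subtracting gives
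\begin{equation}\label{eq:tail}
\sigma_{b-a+1}+\dots+\sigma_b<h(f+b)-h(f+b-a),\qquad a=1,\dots,b .
\end{equation}

Keep only the $f$ components outside $J$ and the $b$ components corresponding to $\sigma_1,\dots,\sigma_b$. This gives a target with $m'=f+b$ components. Its contrasts are obtained by setting the other coordinates of $v$ to zero. This map is linear and onto, so null sets of contrasts for the smaller target pull back to null sets of $\Theta$.

If $B$ is invariant, the corresponding submatrix $D'$ of $B_{PA}-B$ solves \eqref{eq:system} for the smaller target. It has $f$ zero columns and $b$ nonzero columns. The latter lie in fixed affine subspaces of dimensions $\sigma_b\ge\dots\ge\sigma_1$. Inequalities \eqref{eq:tail} are the strict form of \eqref{eq:partial} with $m'$ in place of $m$. By Lemma \ref{lem:dim}, the possible matrices $D'$ of rank $r\ge1$ form a set of dimension less than $h(m')-h(m'-r)$. By Lemma \ref{lem:inc}, for almost every $\theta$ none of them is a solution.

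\medskip
\emph{Part (ii).} The matrix $B_{PA}$ is invariant. Any other invariant matrix supported in $S$ would contradict \eqref{eq:count}, by part (i).

\medskip
\emph{Part (iii).} This part does not use $(t,L)\neq(1,2)$. There are finitely many families $S$, so we fix one, together with a nonempty $J$ such that $\sum_{j\in J}|S_j|\ge\psi(|J|)$. Choose a linear space $E$ of dimension exactly $\psi(|J|)$, consisting of matrices that are supported in $S$ and have zero columns outside $J$. It suffices to find a nonzero $D\in E$ that solves \eqref{eq:system}, since $B_{PA}-D$ is then supported in $S$.

Let $\Theta_J\supseteq\Theta$ be the space of lists of forms, of the same degrees, that vanish on $\{x=0,\ v_J=0\}$. Restriction to $x=0$ shows that $\dim\Theta_J=\dim\Theta+\psi(|J|)$. For $D\in E$, the substitution $(\tau_DT)(x,v)=T(x+Dv,v)$ defines a linear automorphism of $\Theta_J$, and $\tau_D\tau_{D'}=\tau_{D+D'}$. For $\theta'\in\Theta_J$, the solutions of \eqref{eq:system} in $E$ form the set
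\[
\mathcal S(\theta')=\{D\in E:\tau_D\theta'\in\Theta\},\qquad\text{and}\qquad \mathcal S(\tau_{-D_0}\theta')=D_0+\mathcal S(\theta')\quad\text{for }D_0\in E.
\]
Consider the polynomial map
\[
\pi:E\times\Theta\to\Theta_J,\qquad \pi(D,\theta)=\tau_{-D}\theta .
\]
Its domain and codomain have the same dimension. The projection $(D,\theta)\mapsto D$ identifies the fibre over $\theta'$ with $\mathcal S(\theta')$. Since $\pi(D+D',\theta)=\tau_{-D'}\pi(D,\theta)$, the rank of the derivative of $\pi$ does not depend on $D$.

Suppose first that the Jacobian determinant of $\pi$ is identically zero. For $\theta$ outside a proper algebraic subset of $\Theta$, the rank takes its maximal value at $(0,\theta)$, so it is constant nearby. By the constant rank theorem, the fibre through $(0,\theta)$ is locally a manifold of positive dimension. Hence $\mathcal S(\theta)$ contains a nonzero matrix.

Suppose now that the determinant is not identically zero. The complexification of $\pi$ is then dominant and generically finite. Hence there are an integer $N$ and a nonzero polynomial $P$ such that the complex fibre over $\theta'$ has exactly $N$ points whenever $P(\theta')\ne0$ \citep[Proposition 7.16]{harris}. We use the standard parity argument of real algebraic geometry. If such a $\theta'$ is real, conjugation pairs the non-real points of its fibre, and so
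\begin{equation}\label{eq:parity}
|\mathcal S(\theta')|\equiv N\pmod 2 .
\end{equation}
Fix an index $i$ with $\ell_i=2$. Consider the real lists $\theta'\in\Theta_J$ whose $i$th form is positive definite on the subspace $\{v_j=0\text{ for }j\notin J\}$. They form an open set. It is nonempty, since that form may be $\|x\|^2+\|v_J\|^2$, and so it contains a point with $P(\theta')\ne0$. At this point $\mathcal S(\theta')$ is empty: if $v$ is a coordinate vector indexed by $J$, the $i$th form is positive at $(Dv,v)$ for every real $D$. By \eqref{eq:parity}, $N$ is even.

The polynomial $P\circ\pi$ is nonzero because $\pi$ is dominant. Choose a real $D_0\in E$ such that $\theta\mapsto P(\tau_{-D_0}\theta)$ is not identically zero. For almost every $\theta\in\Theta$, \eqref{eq:parity} shows that $D_0+\mathcal S(\theta)$ has an even number of elements. Since $0\in\mathcal S(\theta)$, there is a second real solution.

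\medskip
\emph{The last assertion.} If the parent sets satisfy the counting condition, part (i) shows that any other invariant matrix has more nonzero entries than $B_{PA}$ in the columns where the two differ. Otherwise, part (iii) with $S_j=PA_j$ gives another invariant matrix with no more nonzero entries.
\end{proof}

\subsection*{Proof of Corollary \ref{cor:s}}

\begin{proof}
The function $\psi$ is concave with $\psi(0)=0$, so $\psi(a)/a\ge\psi(m)/m=h(m)/m$ for $1\le a\le m$. The counting condition therefore reduces to $s<h(m)/m$. The two special cases follow from \eqref{eq:h}.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:sets}}

\begin{proof}
Let $J$ be minimal under inclusion among the sets that violate \eqref{eq:count}. For $j\in J$, choose sets $S_j$ with $|S_j|\le|PA_j|$ and $\sum_{j\in J}|S_j|=\psi(|J|)$, such that $PA_j\not\subseteq S_j$ for some $j\in J$. If $\sum_{j\in J}|PA_j|>\psi(|J|)$, this is done by deleting parents. If equality holds, it is done by exchanging one parent for a non-parent. Put $S_j=\emptyset$ for $j\notin J$, and let $E$ be the space of matrices supported in $S$. By the minimality of $J$, the hypothesis of Lemma \ref{lem:jac} holds. Fix $\theta^*$ for which its conclusion holds.

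Let $D_0$ retain the entries $(i,j)$ of $B_{PA}$ with $j\in J$ and $i\notin S_j$, and be zero elsewhere. Consider \eqref{eq:system} for $D=D_0+D'$ with $D'\in E$. Its left side vanishes when $v_J=0$, so it takes values in a fixed space of dimension $\psi(|J|)=\dim E$. At $(D',D_0,\theta)=(0,0,\theta^*)$ it is zero, and its derivative in $D'$ is injective, hence bijective.

By the implicit function theorem, a solution $D'$ exists whenever $D_0$ is small and $\theta$ is near $\theta^*$. These requirements define a nonempty open set of pairs $(B_{PA},\theta)$. The invariant matrix $B_{PA}-D_0-D'$ agrees with $B_{PA}$ outside the columns $J$, and its columns in $J$ are supported in the sets $S_j$. It thus has different supports and no more nonzero entries.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:est}}

\begin{proof}
Take $\theta$ outside the null sets of Theorem \ref{thm:main} and of Lemma \ref{lem:jac} for the parent sets. The maps $F$ and $\hat F$ are polynomial in $B$, and their coefficients differ by $O_P(n^{-1/2})$. Hence
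\[
\zeta_n=\sup_{\|B\|\le M}\|\hat F(B)-F(B)\|=O_P(n^{-1/2}),
\]
and $\|\hat F(B_{PA})\|\le\tau_n$ with probability tending to one.

Let $S\ne(PA_j)_j$ satisfy $\sum_j|S_j|\le\sum_j|PA_j|$. Then $B_{PA}$ is not supported in $S$, and by Theorem \ref{thm:main} no invariant matrix is. By compactness, $\|F\|$ is bounded away from zero on the matrices supported in $S$ with $\|B\|\le M$. With probability tending to one, all these finitely many families are rejected, and $\hat S=(PA_j)_j$.

On this event, $\|F(\hat B)\|\le\|\hat F(B_{PA})\|+\zeta_n\le2\zeta_n$. On the compact set over which $\hat B$ is computed, $B_{PA}$ is the only zero of $F$, and the derivative of $F$ there is injective by Lemma \ref{lem:jac}. So $\|F(B)\|\ge\kappa\|B-B_{PA}\|$ on that set for some $\kappa>0$, which gives the rate.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:two}}

\begin{proof}
The proof of Theorem \ref{thm:main}(iii) applies unchanged. For part (ii), let $B$ be supported in $S$ and let $D=B_{PA}-B$ have rank $r\ge1$. Choose $r$ rows $I$ and $r$ columns $J$ such that $D_{IJ}$ is invertible. Then $D=D_{\cdot J}D_{IJ}^{-1}D_{I\cdot}$ is a rational function of the entries of $B$ that lie in the rows $I$ or in the columns $J$. At most $\sum_{j\in J}|S_j|+rd<\psi(r)$ of these entries are free. Apply Lemma \ref{lem:inc} to each of the finitely many choices of $(I,J)$.
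\end{proof}

\subsection*{Proof of Theorem \ref{thm:rank}}

\begin{proof}
We have $R_B=(K^TU+D^TX)+\xi$, and the two summands are independent. Their cumulants add, and those of $\xi$ do not depend on the environment. The cumulants of orders $2,\dots,L$ determine the central moments of these orders, and conversely. Writing $\theta_U=(T_i^U)_i$, it follows that $B$ is invariant if and only if
\begin{equation}\label{eq:lowsys}
T_i^U(Dv,Kv)=0\qquad\text{for all $i$ and all $v\in\R^m$}.
\end{equation}

\emph{Part (i).} Let $B$ be invariant with at most $s$ nonzero entries per column. Let $I$ be a set of $\rho$ columns such that the submatrix $K_I$ is invertible. Restricting \eqref{eq:lowsys} to vectors $v$ supported in $I$ gives the system \eqref{eq:system} for a target with $\rho$ components and contrasts $T_i^U(x,K_Iv_I)$. These contrasts are an invertible linear image of $\theta_U$, so Theorem \ref{thm:main} applies to them for almost every $\theta_U$. As in Corollary \ref{cor:s}, sets of size at most $s<h(\rho)/\rho$ satisfy the counting condition for this target. Hence $D_I=0$. Every nonzero column of $K$ belongs to one of the finitely many such sets $I$, so $D_j=0$ whenever $K_j\ne0$.

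Suppose that $K_j=0$ and $D_j\ne0$. Restricting \eqref{eq:lowsys} to vectors supported in $I\cup\{j\}$ gives
\[
T_i^U(\lambda D_j,w)=0\qquad\text{for all }i,\ \lambda\in\R,\ w\in\R^\rho .
\]
For fixed $D_j\neq0$, as $\theta_U$ varies, the left sides range over all lists of forms in $(\lambda,w)$ that are divisible by $\lambda$. They therefore impose $h(\rho+1)-h(\rho)$ independent linear conditions on $\theta_U$. By convexity, this number is at least $h(\rho)/\rho>s$. The vector $D_j$ lies in a finite union of affine spaces of dimension at most $s$. The incidence principle excludes this case for almost every $\theta_U$, and so $D=0$.

\emph{Part (ii).} Choose a set $S_0$ of $s$ predictors that contains all the parent sets. Apply Theorem \ref{thm:main}(iii) to a target with $\rho$ components, coefficient matrix zero, contrasts $\theta_U$ and all candidate sets equal to $S_0$. The counting condition fails because $s\rho\ge h(\rho)$. For almost every $\theta_U$, we obtain a nonzero real $p\times\rho$ matrix $\tilde D$, with zero rows outside $S_0$, such that $T_i^U(\tilde Dw,w)=0$ for all $i$ and $w$. Then $D=\tilde DK$ solves \eqref{eq:lowsys}, and $D\neq0$ because $K$ has full row rank. Every column of $B_{PA}-D$ is supported in $S_0$.
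\end{proof}

\begin{thebibliography}{99}

\bibitem[Bochnak et~al.(1998)]{bcr}
J.~Bochnak, M.~Coste and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem[Borriero et~al.(2026)]{borriero}
M.~Borriero, M.~Lupparelli, G.~M.~Marchetti and V.~Vinciotti. Causal invariance in graphical models with latent variables. arXiv:2606.13281, 2026.

\bibitem[Debarre and Manivel(1998)]{dm}
O.~Debarre and L.~Manivel. Sur la vari\'et\'e des espaces lin\'eaires contenus dans une intersection compl\`ete. \emph{Mathematische Annalen}, 312:549--574, 1998.

\bibitem[Harris(1992)]{harris}
J.~Harris. \emph{Algebraic Geometry: A First Course}. Springer, 1992.

\bibitem[Hausman and Taylor(1983)]{hausman}
J.~A.~Hausman and W.~E.~Taylor. Identification in linear simultaneous equations models with covariance restrictions: an instrumental variables interpretation. \emph{Econometrica}, 51:1527--1549, 1983.

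\bibitem[Kir\'aly et~al.(2012)]{kiraly12}
F.~J.~Kir\'aly, P.~von B\"unau, F.~C.~Meinecke, D.~A.~J.~Blythe and K.-R.~M\"uller. Algebraic geometric comparison of probability distributions. \emph{Journal of Machine Learning Research}, 13:855--903, 2012.

\bibitem[Kir\'aly and Larsen(2013)]{kl}
F.~Kir\'aly and P.~Larsen. Fano schemes of generic intersections and machine learning. arXiv:1301.3078, 2013.

\bibitem[Kivva et~al.(2025)]{kivva}
Y.~Kivva, S.~Akbari, S.~Salehkaleybar and N.~Kiyavash. Causal effect identification in heterogeneous environments from higher-order moments. arXiv:2506.11756, 2025.

\bibitem[Long et~al.(2023)]{long}
J.~P.~Long, H.~Zhu, K.-A.~Do and M.~J.~Ha. Estimating causal effects with hidden confounding using instrumental variables and environments. \emph{Electronic Journal of Statistics}, 17(2):2849, 2023.

\bibitem[Peters et~al.(2016)]{peters}
J.~Peters, P.~B\"uhlmann and N.~Meinshausen. Causal inference by using invariant prediction: identification and confidence intervals. \emph{Journal of the Royal Statistical Society, Series B}, 78:947--1012, 2016.

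\bibitem[Pfister and Peters(2022)]{pfister}
N.~Pfister and J.~Peters. Identifiability of sparse causal effects using instrumental variables. arXiv:2203.09380, 2022.

\bibitem[Rothenh\"ausler et~al.(2019)]{dantzig}
D.~Rothenh\"ausler, P.~B\"uhlmann and N.~Meinshausen. Causal Dantzig: fast inference in linear structural equation models with hidden variables under additive interventions. \emph{The Annals of Statistics}, 47:1688--1722, 2019.

\bibitem[Schur et~al.(2026)]{schur}
F.~Schur, L.~K\"uhne, J.~von K\"ugelgen and J.~Peters. Outstrumental variable regression. arXiv:2611.00266, 2026.

\bibitem[Wang et~al.(2024)]{wang}
Z.~Wang, Y.~Hu, P.~B\"uhlmann and Z.~Guo. Causal invariance learning via efficient optimization of a nonconvex objective. arXiv:2412.11850, 2024.

\bibitem[Zhang et~al.(2026)]{zhang}
X.~Zhang, R.~Mazumder and A.~Taeb. Convex mixed-integer programming for invariant predictions from multi-environment data. arXiv:2610.38942, 2026.

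\bibitem[Zhou et~al.(2020)]{zhou}
Y.~Zhou, D.~Tang, D.~Kong and L.~Wang. The promises of parallel outcomes. arXiv:2012.05849, 2020.

\bibitem[Zou et~al.(2026)]{zou}
J.~Zou, W.~Li and W.~Lin. Using heteroscedasticity for causal discovery under hidden confounding. arXiv:2610.21219, 2026.

\end{thebibliography}

\end{document}
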